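# One Model for All Horizons: Compounding Error Is Avoidable, but Not by Continuous Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial observability, the rollouts of a least-squares single-step model can be far less accurate than direct multi-step predictions. We ask whether the cause is the autoregressive form of the predictor or the way it is fit. For every stationary process with whitened observations, we show that there is one single-step model whose rollout loss is within an absolute constant factor of the direct multi-step loss at all horizons simultaneously. The constant does not depend on the process, its dimension or the horizon. We then show that such a model cannot be selected continuously. For every fitting rule that is continuous in the autocovariances and respects orthogonal changes of coordinates, there is a linear system with $d$ outputs on which direct prediction loses about one unit of variance per step, while long rollouts of the fitted model lose essentially all $d$. This applies to any fixed number of gradient steps on a multi-step loss, started from least squares. The order $d$ is optimal.

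## I. Introduction

A single-step model produces forecasts at every lead time from the powers of one matrix. A direct multi-step predictor uses a separate matrix for each lead time. Somalwar, Lee, Pappas and Matni [1] show that the direct predictor can have much smaller bias when the system is partially observed. They also observe, in one example, that gradient descent on a multi-step loss lets the single-step model recover most of the difference.

The bias of a rollout thus has two possible sources: forecasts are constrained to be powers of one matrix, and that matrix may be badly chosen. We separate the two by asking the following question. *Is there one single-step model that keeps up with direct prediction at all horizons at once, and can a well-behaved fitting procedure find it?* For systems without inputs, the model always exists, and there is a topological obstruction to finding it.

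### A. Related Work

*a) Multi-step Identification:* Iterated and direct forecasts have been compared through asymptotic error formulas [3], [5] and empirically [4]. The closest works are [1] and its extension [2]. They compute the biases of the single-step and direct predictors for a given system. In [2], the bias under a multi-step loss is expressed as the value of a constrained optimization problem with no closed-form solution. It is observed in [6] that multi-step losses create additional critical points. To our knowledge, no earlier result bounds the best rollout loss by the direct loss uniformly in both dimension and horizon, even when the model may depend on the horizon.

*b) Stability and Topological Obstructions:* Our existence result is related to the stability of approximate group representations [7]. Akhtiamov and Dogon [8] prove uniform Hilbert–Schmidt stability for abelian groups, and de la Salle [9] proves a related orthogonalization theorem. In the present language, [8] gives a complex model whose error is controlled by the *largest* direct error over all lead times. For a stable system that error is the full variance, so the bound is uninformative. We need a real model whose error follows the direct error at every time scale.

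We borrow two ideas from [7], [8]: discarding eigenvectors to correct a dimension, and compressing a unitary to a hyperplane to produce examples. We also use the averaging property of Clark's unitary perturbations [10], and a choice of scales that is standard in real interpolation [11]. Our impossibility result is in the spirit of the nonexistence of continuous canonical forms for linear systems [12]. That obstruction concerns parameterizations, whereas ours is a lower bound on prediction error.

### B. Contributions

- We prove that one real single-step model is within an absolute constant of direct prediction at every horizon. Consequently, exact minimization of the multi-step loss removes compounding error up to a constant factor.
- We prove that every continuous, equivariant fitting rule is, on some highly predictable system, essentially no better than predicting zero.
- We show that at long horizons the best worst-case loss ratio among such rules is of order exactly $d$.

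All results concern the infinite-data limit, the whitened loss, and systems without inputs. We do not compute the absolute constant, and the one given by our proof is large.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm, and $[X,X']=XX'-X'X$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Projections are orthogonal.

## II. Problem Formulation

As in the misspecified setting of [1], consider the steady state of
$$x_{t+1}=Ax_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\tag{1}$$
where $y_t\in\mathbb R^d$, the spectral radius of $A$ is less than one, and $w_t,v_t$ are independent standard Gaussian white noises. Let $\Sigma_y\succ0$ be the covariance of $y_t$.

We measure errors in the norm $\|\Sigma_y^{-1/2}\cdot\|$. Equivalently, we whiten the observations and assume $\Sigma_y=I$. Whitening does not change the forecasts of either least-squares predictor in [1], and for scalar outputs it only rescales the loss. Write $R_h=\mathbf E[y_{t+h}y_t^\top]$.

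### A. Multi-step Predictors

With infinite data, the direct predictor of $y_{t+h}$ is $R_hy_t$. Its error at lead time $h$ and its loss over horizon $H$ are
$$m_h=d-\|R_h\|_F^2,\qquad L_H^{MS}=\sum_{h=1}^Hm_h .$$

### B. Single-step Predictors

A model $G\in\mathbb R^{d\times d}$ predicts $y_{t+h}$ by $G^hy_t$. Its error and loss are
$$s_h(G)=\mathbf E\|y_{t+h}-G^hy_t\|^2=m_h+\|G^h-R_h\|_F^2,\qquad L_H(G)=\sum_{h=1}^Hs_h(G).$$
Single-step least squares selects $G=R_1$. The zero predictor has loss $dH$.

### C. Intermediate Formulations

The intermediate predictor of [1] minimizes $L_H(G)$, in practice by gradient descent from $R_1$. To cover this and other procedures, define a *fitting rule* to be any map $\mathcal G$ from the autocovariance sequences $R=(R_h)_{h\ge1}$ of whitened systems (1) to $\mathbb R^{d\times d}$. The rule may depend on $H$.

A rule is *continuous* if it is continuous for the norm $\sum_h\|R_h\|_F$. This includes every continuous function of finitely many lags. A rule is *equivariant* if
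$$\mathcal G\big((OR_hO^\top)_h\big)=O\,\mathcal G(R)\,O^\top\quad\text{for every orthogonal }O .$$

## III. Unrestricted Fitting

We first place no restriction on how the model is chosen.

**Proposition III.1.** *There is an absolute constant $\kappa$ with the following property. For every zero-mean, wide-sense stationary process in $\mathbb R^d$ with $\Sigma_y=I$, there is a real orthogonal matrix $G$ such that*
$$s_h(G)\le\kappa\max_{1\le j\le h}m_j\qquad\text{for all }h\ge1.\tag{2}$$
*The same matrix satisfies*
$$L_H(G)\le6\kappa\,L_H^{MS}\qquad\text{for all }H\ge1.\tag{3}$$

Only stationarity is used, so the result also applies to any whitened family of observables of a stationary nonlinear system. For unwhitened outputs and the Euclidean loss, it holds with an extra factor equal to the condition number of $\Sigma_y$.

The proof constructs a good model for each time scale and then glues these models together. Each gluing step changes the current model so little that its short rollouts remain accurate, yet gives it the long-run behavior of the next model.

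### A. Comparison

The loss of the intermediate predictor obeys
$$L_H^{MS}\le\min_GL_H(G)\le6\kappa\,L_H^{MS}.$$
Thus the $Hd^2$ parameters of the direct predictor improve on the $d^2$ parameters of a single-step model by at most a constant factor. The near-agreement seen in the experiment of [1] holds, up to this factor, for every system. Single-step least squares, by contrast, can lose a factor of order $H$ already for $d=1$ (Section V).

## IV. Continuous Fitting

We now ask how much of this performance a continuous rule can attain.

**Proposition IV.1.** *Fix $d,H\ge1$ and $\delta>0$, and let $\mathcal G$ be a continuous, equivariant fitting rule. There is a system (1) with at most $d+1$ states, $D_v\succ0$ and $\Sigma_y=I$ such that*
$$\max_{h\le H}m_h\le1+\delta,\qquad \frac1HL_H(\mathcal G(R))\ge d-\frac{11(d+1)^3}{\sqrt H}.$$

The systems in the proof are lightly damped cyclic shifts on $\mathbb R^{d+1}$ with one unobserved direction. As that direction varies over projective space, a continuous rule must at some point lose every mode at once. We have not optimized the lower-order term. The resulting loss ratio has the optimal order in $d$.

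**Proposition IV.2.** *For every $d,H\ge1$ there is a continuous, equivariant rule with $L_H(\mathcal G(R))\lesssim d\,L_H^{MS}$ for all systems (1).*

### A. Comparison

For $H\ge500(d+1)^6$, the three propositions give the following.

| Choice of single-step model | Best worst-case value of $L_H/L_H^{MS}$ |
|---|---|
| Unrestricted, even without knowing $H$ | $\Theta(1)$ |
| Continuous and equivariant, knowing $H$ | $\Theta(d)$ |

The second row covers the training procedure of [1]. Indeed, the iterates
$$G_0=R_1,\qquad G_{i+1}=G_i-\alpha_i\nabla L_H(G_i)$$
are equivariant polynomial functions of $R_1,\dots,R_H$. Hence, for long horizons and any prescribed step sizes and number of iterations, there is a system on which the output is essentially no better than zero. On that same system, Proposition III.1 supplies a model with error at most $\kappa(1+\delta)$ per step. Since $\Sigma_y=I$ there, this holds in the Euclidean loss of [1].

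This is a worst-case statement, and the bad systems may be rare. It does not cover random initialization or coordinate-dependent optimizers.

## V. Examples

Three closed-form examples illustrate the scope of Proposition III.1.

**Least squares:** A slow scalar state observed in white noise has $R_h=\rho a^h$. Take $\rho=1-1/H$ and let $a\uparrow1$. Then $L_H^{MS}\le2$, while
$$\frac1HL_H(R_1)\ge\frac1H\sum_{h=1}^H(\rho-\rho^h)^2\longrightarrow\int_0^1(1-e^{-x})^2dx\approx0.168\quad(H\to\infty).$$
The model $G=1$ has $L_H(1)=2$.

**The running maximum:** The maximum in (2) cannot be replaced by $m_h$. For $R_h=r^h\cos(\pi h/2)$ and $r\uparrow1$ we have $m_2\to0$, while $s_2(G)\ge(G^2+r^2)^2\ge r^4$ for every real $G$.

**Inputs:** Let $y_t=u_{t-2}$ with unit white inputs, and let the predictors use $y_t$ and $u_{t:t+H-1}$ as in [1]. The direct loss is $1$ for every $H$. At each lead time $h\ge3$, a model $\hat y_{t+1}=g\hat y_t+bu_t$ has error at least
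$$b^2+(gb-1)^2+g^4b^2\ge2(gb)^2+(gb-1)^2\ge\tfrac23 .$$
So (3) does not extend to systems with inputs.

## VI. Conclusion

For whitened stationary observations, the autoregressive form of a predictor costs only a constant factor, and one model serves all horizons. Requiring the model to depend continuously and equivariantly on the autocovariances costs a factor of order $d$. Open problems include determining the best value of $\kappa$ and finding the sample complexity of attaining (3).

## Appendix

Spaces and operators are real unless stated otherwise. Spectral projections of orthogonal operators act on complexifications, and $\iota$ denotes the inclusion of a subspace. Once $\varepsilon$ is fixed, $X\approx X'$ means $\|X-X'\|_F\lesssim\varepsilon$. We use three standard facts.

**(F1)** Let $X,X'$ be self-adjoint of finite rank. If $f(0)=0$ and $f$ is $c$-Lipschitz on their spectra together with $0$, then $\|f(X)-f(X')\|_F\le c\|X-X'\|_F$. This follows by expanding in the two eigenbases. Apply it to the sign function and Hermitian dilations: if two finite-rank operators have all nonzero singular values at least $1/2$, then their polar factors differ in $\|\cdot\|_F$ by at most twice their difference.

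**(F2)** Let $V$ be an isometry on a finite-dimensional space, and let $Q$ be a projection of rank at least that dimension. There is an isometry $J$ into $\operatorname{ran}Q$ with $\|J-V\|_F\le2\|(I-Q)V\|_F$. Take a polar factor of $QV$, and use $(1-\sigma)^2\le1-\sigma^2$ for its singular values.

**(F3)** Let $S,S'$ be unitaries, and let $X$ be a finite-rank map from the space of $S$ to that of $S'$. Then $\Delta_h(X)=\|S'^hX-XS^h\|_F$ is even and subadditive in $h\in\mathbb Z$. Consequently, for $h,k\ge1$,
$$\Delta_h\le\Big(1+\frac hk\Big)\max_{1\le j\le k}\Delta_j,\qquad\max_{1\le j\le k}\Delta_j^2\le\frac6k\sum_{t=1}^k\Delta_t^2 .$$
The second bound follows by summing $\Delta_j^2\le2\Delta_t^2+2\Delta_{j-t}^2$ over $1\le t\le k$.

**Hilbert space formulation.** Let $\mathcal H$ be the closed span in $L^2$ of the coordinates of all $y_t$. Let $U$ be the time shift, which is orthogonal. Define the isometry $Y:\mathbb R^d\to\mathcal H$ by $Yc=c^\top y_0$, and put $P=YY^*$ and $P_t=U^tPU^{-t}$. Then
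$$m_h=d-\operatorname{tr}(PP_h)=\tfrac12\|[U^h,P]\|_F^2,\qquad s_h(T^\top)=e_h(T)^2,$$
where $e_h(T)=\|U^hY-YT^h\|_F$. Set $m_0=0$ and $\phi(k)=\max_{1\le h\le k}\sqrt{m_h}$. Fact (F3) applies to $\sqrt{m_h}$, and to $e_h(T)$ when $T$ is orthogonal.

**Locality in frequency.** Fix an even $n\ge20$. Divide the unit circle into $n$ equal arcs centered at the $n$th roots of unity and indexed by $\mathbb Z_n$. Assign the endpoints so that conjugation maps arc $j$ to arc $-j$. Let $E_j^S$ be the spectral projection of $S$ for arc $j$, and let $|i-j|$ denote cyclic distance.

Call $X$ *$w$-local* if $E_i^{S'}XE_j^S=0$ whenever $|i-j|>w$. Widths add under composition. The truncation
$$X^\flat=\sum_{|i-j|\le2}E_i^{S'}XE_j^S$$
is $2$-local and satisfies $\|X^\flat\|\le5\|X\|$. It is real when $X,S,S'$ are real.

**Lemma A.1.** *Let $\Delta=\max_{1\le h\le n}\Delta_h(X)$.*

*(a) $\sum_{|i-j|\ge2}\|E_i^{S'}XE_j^S\|_F^2\le\Delta^2$.*

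*(b) If $X$ is $4$-local, then $\Delta_1(X)\lesssim\Delta/n$.*

*Proof.* Left multiplication by $S'$ and right multiplication by $S$ are commuting unitaries on Hilbert–Schmidt operators. Let $\mu$ be their joint spectral measure at $X$. It gives mass $\|E_i^{S'}XE_j^S\|_F^2$ to the product of arcs $i$ and $j$. Moreover
$$\Delta_h(X)^2=\int|1-e^{\mathrm ih\theta}|^2d\mu,$$
where $\theta\in[-\pi,\pi]$ is the difference of the two angles.

If $|i-j|\ge2$, then $|\theta|\ge2\pi/n$. The average of the integrand over $1\le h\le n$ is then at least $2-2/(n|\sin(\theta/2)|)\ge1$. This proves (a).

For (b), we have $|\theta|\le10\pi/n$ almost everywhere. With $h=\lfloor n/10\rfloor$ this gives $|1-e^{\mathrm ih\theta}|\ge(2h/\pi)|1-e^{\mathrm i\theta}|$. ∎

The next lemma makes an approximate isometry well conditioned while keeping it local.

**Lemma A.2.** *Let $S,S'$ be orthogonal, with $S$ acting on a finite-dimensional space $\mathcal D$. Let $X$ be $2$-local, with $\|X\|\le10$ and $X^*X\approx I$. Then there are an $S$-invariant subspace $\mathcal D_0$ of codimension $\lesssim\varepsilon^2$ and a $2$-local map $X_1$ on $\mathcal D_0$ such that*
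$$X_1\approx X|_{\mathcal D_0},\qquad\|X_1\|\le10,\qquad X_1^*X_1\succeq\tfrac12I .$$

*Proof.* Write $E_j=E_j^S$. The operator $\Psi=(I-X^*X)^2$ is positive and $8$-local, and $\operatorname{tr}\Psi\lesssim\varepsilon^2$. Cauchy–Schwarz for the form of $\Psi$ gives
$$\langle x,\Psi x\rangle\le17\sum_j\langle E_jx,\Psi E_jx\rangle .$$
Let $\mathcal V_j\subseteq\operatorname{ran}E_j$ be the spectral subspace of $E_j\Psi E_j$ for eigenvalues at most $1/68$. Its codimension $r_j$ in $\operatorname{ran}E_j$ satisfies $\sum_jr_j\le68\operatorname{tr}\Psi$. For $x\in\bigoplus_j\mathcal V_j$ we get $\|(I-X^*X)x\|\le\|x\|/2$, and hence $\|Xx\|^2\ge\|x\|^2/2$.

Choose $S$-invariant subspaces $\mathcal W_j\subseteq\operatorname{ran}E_j$ of codimension between $r_j$ and $2r_j$, with $\mathcal W_{-j}=\overline{\mathcal W_j}$. For $j\ne-j$, do this by discarding $r_j$ eigenvectors. For $j=-j$, discard real invariant blocks of size one or two.

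Since $\dim\mathcal W_j\le\dim\mathcal V_j$, there is an isometry $Z_j:\mathcal W_j\to\mathcal V_j$ that is the identity on $\mathcal W_j\cap\mathcal V_j$. This intersection has codimension at most $r_j$ in $\mathcal W_j$. As $\mathcal V_{-j}=\overline{\mathcal V_j}$, we may take $Z_{-j}=\overline{Z_j}$.

Let $\mathcal D_0$ be the real part of $\bigoplus_j\mathcal W_j$. Then $Z=\bigoplus_jZ_j$ is a real $0$-local isometry on $\mathcal D_0$ with $\|Z-\iota\|_F^2\le4\sum_jr_j$. Take $X_1=XZ$. ∎

**Lemma A.3.** *Let $Q$ be a finite-rank projection on $\mathcal H$ with $Q\approx P$ and $\|[U,Q]\|_F\lesssim\varepsilon/n$. Then there is an orthogonal $T$ on $\mathbb R^d$ with $e_h(T)\lesssim\varepsilon$ for $1\le h\le n$.*

*Proof.* By (F2) there is an orthogonal $T_0$ on $\operatorname{ran}Q$ with $\|U\iota-\iota T_0\|_F\lesssim\varepsilon/n$. Hence $U^h\iota\approx\iota T_0^h$ for $1\le h\le n$.

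We have $|\operatorname{rank}Q-d|\le\|Q-P\|_F^2\lesssim\varepsilon^2$. If $\operatorname{rank}Q\le d$, put $\mathcal W=\operatorname{ran}Q$. Otherwise $1\lesssim\varepsilon^2$, and we let $\mathcal W$ be a $T_0$-invariant subspace of dimension $d$ or $d-1$. In both cases $0\le d-\dim\mathcal W\lesssim\varepsilon^2$.

By (F2) there is an isometry $V:\mathcal W\to\mathbb R^d$ with $YV\approx\iota$. Put $T=VT_0V^*+(I-VV^*)$. Then
$$(U^hY-YT^h)V\approx U^h\iota-\iota T_0^h\approx0 .$$
The orthogonal complement of $\operatorname{ran}V$ contributes at most $2\sqrt{d-\dim\mathcal W}\lesssim\varepsilon$ to $e_h(T)$. ∎

**Lemma A.4 (One time scale).** *There is an absolute $c_1\ge1$ such that, for each $k\ge1$, some orthogonal $T_k$ on $\mathbb R^d$ satisfies $e_h(T_k)\le c_1\phi(k)$ for $1\le h\le k$.*

*Proof.* Put $n=20k$ and $\varepsilon=\phi(n)\lesssim\phi(k)$. If $\varepsilon=0$, take $T_k=Y^*UY$. Assume from now on that $\varepsilon>0$.

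*Step 1: a contractive model.* Let $F=\frac1n\sum_{t=0}^{n-1}P_t$. Then $0\preceq F\preceq I$ and $F\approx P$. Also $UFU^*-F=(P_n-P)/n$, and
$$\operatorname{tr}(F-F^2)=\frac1{n^2}\sum_{s,t=0}^{n-1}m_{|s-t|}\le\varepsilon^2 .$$
Let $Q$ be the spectral projection of $F$ for $(\frac12,1]$. Put $\chi=(2F-I)_+$ and $\Gamma=U^*\chi U-\chi$. By (F1), $\chi\approx P$ and $\|\Gamma\|_F\lesssim\varepsilon/n$. Moreover
$$0\preceq Q-\chi\preceq I,\qquad\operatorname{tr}(Q-\chi)\le4\operatorname{tr}(F-F^2)\le4\varepsilon^2,\tag{4}$$
so $Q\approx\chi\approx P$.

Let $M=QUQ$, with $M^0=Q$. Since $M\chi-\chi U=Q[U,\chi]$, telescoping gives $M^h\chi\approx\chi U^h$. Therefore $M^hU^{-h}\approx\chi$ for $0\le h\le n$.

Put $b_h=\operatorname{tr}(\chi M^hU^{-h})$. Using $\chi M^{h+1}=\chi UM^h$ and $\operatorname{tr}(\Gamma\chi)=-\frac12\|\Gamma\|_F^2$, we find
$$b_{h+1}-b_h=\operatorname{tr}(\Gamma M^hU^{-h})=-\tfrac12\|\Gamma\|_F^2+\operatorname{tr}\big(\Gamma(M^hU^{-h}-\chi)\big).$$
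Hence $|b_{h+1}-b_h|\lesssim\varepsilon^2/n$. Together with $b_0=\operatorname{tr}\chi$ and (4), this gives
$$\operatorname{tr}Q-\operatorname{tr}(M^hU^{-h})\lesssim\varepsilon^2\qquad(0\le h\le n).\tag{5}$$

*Step 2: a complex unitary model.* Work on the complexification of $\operatorname{ran}Q$. For $0<r<1$, put
$$D=(I-r^2M^*M)^{1/2},\qquad D_*=(I-r^2MM^*)^{1/2},$$
$$\Phi_\zeta=rM+\zeta D_*(I+\zeta rM^*)^{-1}D .$$
The matrix $\begin{bmatrix}rM&D_*\\D&-rM^*\end{bmatrix}$ is unitary. It maps $(x,\zeta v)$ to $(\Phi_\zeta x,v)$ when $v=(I+\zeta rM^*)^{-1}Dx$. Hence $\Phi_\zeta$ is unitary for $|\zeta|=1$.

The function $\zeta\mapsto\Phi_\zeta^h$ is analytic near the closed unit disc, so its mean over the circle is $r^hM^h$. The mean of $\|U^h\iota-\iota\Phi_\zeta^h\|_F^2$ is therefore
$$2\operatorname{tr}Q-2r^h\operatorname{tr}(M^hU^{-h}).$$
By (5), this is $\lesssim\varepsilon^2$ for $1\le h\le n$ once $r$ is close to $1$. Average over $h$, select a $\zeta$ at which this average is at most its mean, and apply (F3). We obtain a unitary $\Phi$ with $U^h\iota\approx\iota\Phi^h$ for all $1\le h\le n$.

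*Step 3: a real model of the frequencies.* For a set $\mathcal I$ of arcs, let $E_{\mathcal I}$ and $\Pi_{\mathcal I}$ be the spectral projections of $U$ and $\Phi$, with $\Pi_{\mathcal I}$ extended by zero. Lemma A.1(a) gives
$$E_{\mathcal I}\Pi_{\mathcal J}\approx0\quad\text{whenever }\operatorname{dist}(\mathcal I,\mathcal J)\ge2.\tag{6}$$
Let $\Pi=\Pi_{\{2,\dots,n/2-2\}}$. Both $\Pi$ and its complex conjugate $\bar\Pi$ are subprojections of $Q$. By (6), $\Pi\approx E_{\{1,\dots,n/2-1\}}\Pi$. This index set is disjoint from its negative, so $\Pi\bar\Pi\approx0$. Hence the real self-adjoint contraction $W=Q-\Pi-\bar\Pi$ satisfies
$$W^2-W=\Pi\bar\Pi+\bar\Pi\Pi\approx0 .$$

Let $N_0=E_{\{-2,\dots,2\}}$ and $N_1=E_{\{n/2-2,\dots,n/2+2\}}$, both of which are real. For $\mathcal I=\{3,\dots,n/2-3\}$, relation (6) and its conjugate give $E_{\mathcal I}(Q-\Pi)\approx0$ and $E_{\mathcal I}\bar\Pi\approx0$. Thus $E_{\mathcal I}W\approx0$, and by conjugation $E_{-\mathcal I}W\approx0$.

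Every index is at distance at least $2$ from the arcs of $N_0$ or from those of $N_1$. Splitting $\mathcal J$ accordingly shows that $N_0\Pi_{\mathcal J}N_1\approx0$ for every $\mathcal J$. Hence $N_0WN_1\approx0$, and altogether
$$W\approx N_0WN_0+N_1WN_1 .$$
For $a=0,1$, let $W_a\preceq N_a$ be the spectral projection of $N_aWN_a$ for $(\frac12,\infty)$. The inequality $|\mathbf 1_{\lambda>1/2}-\lambda|\le2|\lambda^2-\lambda|$ gives $W\approx W_0+W_1$.

Form the external direct sum
$$\operatorname{ran}\Pi\oplus\operatorname{ran}\bar\Pi\oplus\operatorname{ran}W_0\oplus\operatorname{ran}W_1,$$
with conjugation $(x_1,x_2,x_3,x_4)\mapsto(\bar x_2,\bar x_1,\bar x_3,\bar x_4)$, and let $\mathcal D$ be its real part. The operators
$$S=\Phi\oplus\bar\Phi\oplus I\oplus(-I),\qquad X_0(x_1,x_2,x_3,x_4)=x_1+x_2+x_3+x_4$$
are real, $S$ is orthogonal on $\mathcal D$, and $\|X_0\|\le2$. They have three further properties.

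- $X_0X_0^*=\Pi+\bar\Pi+W_0+W_1\approx Q\approx P$.
- $X_0^*X_0\approx I$. Its off-diagonal blocks are controlled by $\Pi\bar\Pi\approx0$, $W_0W_1=0$, and $\Pi(W_0+W_1)\approx\Pi W=-\Pi\bar\Pi\approx0$, together with their conjugates.
- $X_0^\flat\approx X_0$, with truncation relative to $S$ and $U$. On the first two summands this follows from Lemma A.1(a). On the last two, truncation changes nothing.

*Step 4: an almost invariant projection.* Apply Lemma A.2 to $X_0^\flat$, and put $K=X_1X_1^*$. Then $K$ is $4$-local, its nonzero eigenvalues are at least $1/2$, and $K\approx X_0X_0^*\approx P$.

Since $K\approx P$, we have $[U^h,K]\approx0$ for $1\le h\le n$. Lemma A.1(b) then gives $\|[U,K]\|_F\lesssim\varepsilon/n$. The projection $Q'$ onto $\operatorname{ran}K$ equals $f(K)$ for $f(\lambda)=\min\{2\lambda,1\}$. By (F1), $Q'\approx P$ and $\|[U,Q']\|_F\lesssim\varepsilon/n$. Lemma A.3 completes the proof. ∎

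**Lemma A.5 (Gluing).** *There is an absolute $c_2\ge1$ with the following property. Let $S,T$ be orthogonal $d\times d$ matrices with $\|S^h-T^h\|_F\le\varepsilon$ for $1\le h\le k$. Then some orthogonal $T'$ satisfies*
$$\|T'-S\|_F\le c_2\varepsilon/k,\qquad\sup_{h\ge1}\|T'^h-T^h\|_F\le c_2\varepsilon .$$

*Proof.* Put $n=20k$, and regard the identity as a map from $(\mathbb R^d,T)$ to $(\mathbb R^d,S)$. By (F3), $\Delta_h(I)\lesssim\varepsilon$ for $1\le h\le n$. Hence $I^\flat\approx I$ by Lemma A.1(a).

Lemma A.2 gives a $T$-invariant subspace $\mathcal D_0$ of codimension $\lesssim\varepsilon^2$ and a $2$-local map $X_1\approx\iota$ on it, with $X_1^*X_1\succeq\frac12I$. Since $\Delta_h(X_1)\lesssim\varepsilon$ for $1\le h\le n$, Lemma A.1(b) gives $\|SX_1-X_1T\|_F\lesssim\varepsilon/n$.

Let $J$ be the isometric polar factor of $X_1$. Applying (F1) to the pairs $(X_1,\iota)$ and $(SX_1,X_1T)$ gives
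$$J\approx\iota,\qquad\|SJ-JT\|_F\lesssim\varepsilon/n .$$
In particular $\|[S,JJ^*]\|_F\lesssim\varepsilon/n$. By (F2), there is an orthogonal $S_\perp$ on $(\operatorname{ran}J)^\perp$ at distance $\lesssim\varepsilon/n$ from the restriction of $S$. Put $T'=JTJ^*\oplus S_\perp$. Then $\|T'-S\|_F\lesssim\varepsilon/n$.

For every $h$, with constants independent of $h$,
$$(T'^h-T^h)\iota\approx T'^hJ-\iota T^h=(J-\iota)T^h\approx0 .$$
The subspace $\mathcal D_0^\perp$ contributes at most $2\sqrt{\dim\mathcal D_0^\perp}\lesssim\varepsilon$. ∎

### A. Proof of Proposition III.1

Fix $\eta>0$, and for $h\ge0$ define
$$\psi(h)=\inf_{k\ge1}\,(1+h/k)\,\phi(k)+\eta\sqrt h .$$
By (F3), $\phi(h)\le\psi(h)\le2\phi(h)+\eta\sqrt h$ for integers $h\ge1$. The function $\psi$ is nonnegative, concave, increasing and unbounded. Since $\phi\le\sqrt d$, the ratio $\psi(h)/h$ decreases to $0$.

*Choice of scales.* Put $a=c_1+c_2(2+c_1)$ and $k_0=1$. Write $\psi_j=\psi(k_j)$ and $\sigma_j=\psi_j/k_j$. Let $k_{j+1}$ be the least integer $k>k_j$ such that
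$$\psi(k)\ge a\psi_j\quad\text{and}\quad\psi(k)/k\le\sigma_j/2.\tag{7}$$

*Construction.* We build orthogonal matrices $S_j$ with
$$e_h(S_j)\le a\psi_j\quad(1\le h\le k_j),\qquad\|S_{j+1}-S_j\|_F\le2a^2\sigma_j.\tag{8}$$
Start from $S_0=T_1$, given by Lemma A.4. Suppose $S_j$ has been built. By (F3), $e_h(S_j)\le a(\psi_j+h\sigma_j)$ for all $h\ge1$.

Let $\ell=\lfloor\psi_{j+1}/(a\sigma_j)\rfloor$. By (7), $k_j\le\ell\le k_{j+1}$. For $1\le h\le\ell$ we therefore have
$$\|S_j^h-T_{k_{j+1}}^h\|_F\le e_h(S_j)+e_h(T_{k_{j+1}})\le(2+c_1)\psi_{j+1}.$$
Let $S_{j+1}$ be the matrix given by Lemma A.5 for $S=S_j$, $T=T_{k_{j+1}}$ and $k=\ell$. For $1\le h\le k_{j+1}$,
$$e_h(S_{j+1})\le c_1\psi_{j+1}+c_2(2+c_1)\psi_{j+1}=a\psi_{j+1}.$$
Also $\|S_{j+1}-S_j\|_F\le a\psi_{j+1}/\ell\le2a^2\sigma_j$. This proves (8).

Since $\sigma_{j+1}\le\sigma_j/2$, the matrices $S_j$ converge to an orthogonal $S$ with $\|S-S_j\|_F\le4a^2\sigma_j$. Hence, for all $j$ and $h$,
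$$e_h(S)\le e_h(S_j)+h\|S-S_j\|_F\le5a^2(\psi_j+h\sigma_j).\tag{9}$$

*Bound at a given lead time.* Let $k_j\le h<k_{j+1}$. There are two cases.

- If $\psi(h)/h>\sigma_j/2$, then $\psi_j+h\sigma_j\le3\psi(h)$.
- Otherwise $h>k_j$, and the second condition in (7) holds at $k_{j+1}-1\ge h$. By minimality the first condition fails there, so $\psi_{j+1}\le2\psi(k_{j+1}-1)\le2a\psi(h)$. Then $\psi_{j+1}+h\sigma_{j+1}\le4a\psi(h)$.

In both cases (9) gives
$$e_h(S)\le20a^3\big(2\phi(h)+\eta\sqrt h\big).$$
Let $\eta\downarrow0$ and take a limit point $S$ in the compact orthogonal group. Then $G=S^\top$ satisfies (2) with $\kappa=1600a^6$. Finally, (F3) gives $H\phi(H)^2\le6L_H^{MS}$, which yields (3). ∎

### B. Proof of Proposition IV.1

Put $n=d+1$. We may assume $H>n$, since otherwise the claimed lower bound is negative and any of the systems below will do.

*The systems.* Let $\Lambda$ be the cyclic shift on $\mathbb R^n$. For a unit vector $u$, let $V$ be an $n\times d$ isometry onto $u^\perp$. For $0<r<1$ take
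$$A=r\Lambda,\quad B_w=\sqrt{1-r^2}\,I,\quad C=\sqrt r\,V^\top,\quad D_v=\sqrt{1-r}\,I .$$
If $u$ is an eigenvector of $\Lambda$, the unobservable state may be deleted. We have $\Sigma_y=I$ and $R_h=r^{h+1}V^\top\Lambda^hV$. Moreover
$$\|V^\top\Lambda^hV\|_F^2=d-1+\langle u,\Lambda^hu\rangle^2\ge d-1 .$$
We can therefore fix $r$ so close to $1$ that $m_h\le1+\delta$ for all $u$ and all $h\le H$.

Let $G=\mathcal G(R)$ and $K_u=rVGV^\top$. By equivariance, $K_u$ does not depend on the choice of $V$, so it depends only on $\pm u$. Since $V$ can locally be chosen continuously in $u$, the map $u\mapsto K_u$ is continuous on $\mathbb{RP}^d$. Define
$$X_u=\frac1H\sum_{h=1}^{H-n}K_u^h\Lambda^{-h}:\ \mathbb R^n\to u^\perp .$$
Since $s_h(G)\ge d-2\operatorname{tr}(G^hR_h^\top)=d-2r\operatorname{tr}(K_u^h\Lambda^{-h})$, we have
$$L_H(G)\ge d(H-n)-2H|\operatorname{tr}X_u|.\tag{10}$$

*Approximate intertwining.* We may assume $L_H(G)\le dH$ for every $u$, as otherwise we are done. Then for $1\le h\le H$,
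$$\|K_u^h\|\le\|G^h\|_F\le\sqrt{s_h(G)}+\sqrt d\le2\sqrt{dH}.$$
For $0\le p<n$, the sums defining $K_u^pX_u$ and $X_u\Lambda^p$ differ in at most $2p$ terms, each with exponent between $1$ and $H$. Hence
$$\|K_u^pX_u-X_u\Lambda^p\|\le\beta:=4n\sqrt{d/H}.$$
Let $f_j$, $j\in\mathbb Z_n$, be the orthonormal Fourier eigenvectors of $\Lambda$, with eigenvalues $\lambda_j$ and $f_{-j}=\bar f_j$. If $x=\sum_j\hat x_jf_j$ and $X_ux=0$, then
$$|\hat x_j|\,\|X_uf_j\|=\Big\|\frac1n\sum_{p=0}^{n-1}\lambda_j^{-p}X_u\Lambda^px\Big\|\le\beta\|x\|\qquad\text{for all }j.\tag{11}$$

*All modes are lost at some $u$.* Put $\eta=5n^2/\sqrt H$, so that $\eta>\sqrt n\,\beta$. We claim that some $u$ satisfies $\|X_uf_j\|<\eta$ for all $j$.

Suppose not. The matrix
$$\Theta_u=\sum_j\big(\eta-\|X_uf_j\|\big)_+f_jf_j^*$$
is real and continuous on $\mathbb{RP}^d$. For each $u$, at least one of its coefficients vanishes. Let $\Omega:\mathbb R^n\to\mathbb R^d$ delete the first coordinate, and consider the linear map
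$$\mathbb R^n\to u^\perp\oplus\mathbb R^d,\qquad x\mapsto(X_ux,\ \Omega\Theta_ux).\tag{12}$$
This map is injective. To see this, let $x$ lie in its kernel. Then $\Theta_ux$ is a multiple of the first coordinate vector. That vector has no vanishing Fourier coefficient, whereas $\Theta_ux$ has one, so $\Theta_ux=0$. Thus $\hat x_j=0$ whenever $\|X_uf_j\|<\eta$. Now (11) gives $\eta\|x\|\le\sqrt n\,\beta\|x\|$, so $x=0$.

Let $\gamma^\perp$ be the vector bundle over $\mathbb{RP}^d$ with fiber $u^\perp$, and let $\underline{\mathbb R}^p$ denote the trivial bundle of rank $p$. Injectivity of (12) gives
$$\gamma^\perp\oplus\underline{\mathbb R}^{d}\cong\underline{\mathbb R}^{d+1}\oplus\xi$$
for a bundle $\xi$ of rank $d-1$. Stiefel–Whitney classes are unchanged by trivial summands and vanish above the rank. Hence $w_d(\gamma^\perp)=w_d(\xi)=0$.

However, the total class of $\gamma^\perp$ is $1+\alpha+\dots+\alpha^d$ in $H^*(\mathbb{RP}^d;\mathbb Z_2)=\mathbb Z_2[\alpha]/(\alpha^{d+1})$; see [13, §4]. So $w_d(\gamma^\perp)\ne0$, a contradiction. This proves the claim.

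At the $u$ given by the claim, $|\operatorname{tr}X_u|\le n\eta$. By (10),
$$L_H(G)\ge dH-dn-10n^3\sqrt H\ge dH-11n^3\sqrt H.\qquad∎$$

### C. Proof of Proposition IV.2

Let $\varepsilon=\phi(H)$ and $F=\frac1H\sum_{t=0}^{H-1}P_t$. Let $f$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac34,1]$, and be linear in between.

Suppose first that $\varepsilon\le1/8$. Then $\|F-P\|_F\le\sqrt2\,\varepsilon<1/4$, so $Q=f(F)$ is a projection. By (F1),
$$\|Q-P\|_F\le2\sqrt2\,\varepsilon<\tfrac12,\qquad\|[U,Q]\|_F\lesssim\varepsilon/H .$$
Thus $J=QY(Y^*QY)^{-1/2}$ is an isometry onto $\operatorname{ran}Q$, and $J\approx Y$ by (F2). The contraction $T=J^*UJ$ satisfies
$$\|UJ-JT\|_F=\|(I-Q)UJ\|_F\lesssim\varepsilon/H .$$
Telescoping gives $e_h(T)\lesssim\varepsilon$ for $1\le h\le H$.

Let $\tau:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac18,\infty)$. Define $\mathcal G(R)=\tau(\varepsilon)T^\top$ if $\varepsilon\le1/8$, and $\mathcal G(R)=0$ otherwise.

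If $\varepsilon\le1/16$, then $s_h\lesssim\varepsilon^2$ for $h\le H$. Otherwise $s_h\le4d\lesssim d\varepsilon^2$, because $\mathcal G(R)$ is a contraction. By (F3),
$$L_H(\mathcal G(R))\lesssim dH\varepsilon^2\lesssim d\,L_H^{MS}.$$

The rule is equivariant because $P$, $F$ and $Q$ do not depend on the choice of orthonormal output coordinates. For continuity, approximate $f$ uniformly on $[0,1]$ by polynomials. This exhibits $Y^*QY$ and $Y^*QUQY$ as uniform limits of polynomials in $R_1,\dots,R_H$ and their transposes. Since $Y^*QY\succeq\frac12I$ when $\varepsilon\le1/8$, the matrix $T$ is continuous on that region. As $\varepsilon$ is continuous in $R$ and $\tau(1/8)=0$, the rule is continuous everywhere. ∎
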